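# A Short Proof of the Convergence Rate of the wOPG Estimator in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted outer-product of gradients (wOPG) estimator of Kang and Shin (2022) rests on an exhaustiveness theorem and, as its main technical result, a convergence rate for gradient learning with the hinge loss. In this article, we give short, self-contained proofs of both. The rate follows from two elementary lemmas, with no empirical process theory. We obtain it for the same estimator, tuning parameters and exponent, and in the stronger form of a bound in expectation. The original proof uses one of its conditions in a weighted form that differs from the printed one. Our proof covers the weighted form for every bounded kernel, and the printed form for every Lipschitz kernel. A separate example shows that the printed statement is false for general continuous kernels, and we determine the best exponent in that generality.

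**Keywords:** algorithmic stability, dimension reduction, gradient learning, hinge loss, outer-product of gradients

## 1. Introduction

Given a response $Y$ and a predictor $\mathbf X\in\mathbb R^p$, sufficient dimension reduction (SDR) looks for a matrix $\mathbf B$ with few columns such that

$$Y\perp \mathbf X\mid \mathbf B^\top\mathbf X. \tag{1}$$

The column space of such a matrix is called a dimension reduction subspace (DRS). As usual, we assume that the intersection of all DRSs is itself a DRS. It is called the central subspace and is written $\mathcal S_{Y|\mathbf X}$.

Inverse methods, beginning with sliced inverse regression (Li, 1991), recover $\mathcal S_{Y|\mathbf X}$ from moments of $\mathbf X$ given $Y$. Forward methods instead differentiate a feature of the law of $Y$ given $\mathbf X$. Xia et al. (2002) used the mean, Xia (2007) the density, and Kong and Xia (2014) the quantiles. For $Y\in\{-1,1\}$, Kang and Shin (2022), hereafter KS, used weighted large-margin classifiers.

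To describe these classifiers, let $q(\mathbf x)=P(Y=1\mid\mathbf X=\mathbf x)$. For a loss $L$ and a weight $\pi\in(0,1)$, let $f_\pi(\mathbf x)$ minimize the conditional risk

$$\varphi_{\mathbf x}(\xi)=(1-\pi)q(\mathbf x)L(\xi)+\pi\{1-q(\mathbf x)\}L(-\xi),\qquad \xi\in\mathbb R. \tag{2}$$

**Definition 1 (Fisher Consistency)** *The loss $L$ is Fisher consistent if $f_\pi(\mathbf x)$ has the sign of $q(\mathbf x)-\pi$ for every $\pi\in(0,1)$.*

KS prove two main results. Their Theorem 2 says that the gradients $\nabla f_\pi$ span the central subspace. Their Theorem 4, whose proof takes up most of their Appendix A, gives a rate for estimating $(f_\pi,\nabla f_\pi)$ under the hinge loss. Rates for smoother losses were obtained by Mukherjee and Zhou (2006), Mukherjee and Wu (2006), and Kang and Shin (2021).

The only earlier proof of the hinge-loss rate that we know is that of KS. It passes through five intermediate results, numbered 6 to 10 there. It also imports a uniform deviation inequality over balls of a reproducing kernel Hilbert space (RKHS), Proposition 27 of Mukherjee and Wu (2006). That inequality is applied twice: first to shrink a crude bound on the norm of the estimator, and then to bound its risk.

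In this article, we keep the outline due to Mukherjee and Wu (2006), which is to bound an excess risk and convert it into an estimation error, but we replace both steps. For the first, resampling two observations bounds the risk and the norm at once. This is the stability argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010), developed for pairwise losses by Agarwal and Niyogi (2009) and Lei et al. (2020). We prove the version we need. For the second, we perturb $\mathbf X$ at random and use the fact that an affine function is rarely small compared with its coefficients.

Neither theorem of KS is true without qualification as printed. Their Theorem 2 needs a condition on the support, which their proof uses tacitly. Their Theorem 4 needs either the form of condition (C5) that their proof actually uses or some further assumption, such as mild smoothness of the kernel. We give a counterexample to each unqualified statement.

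Section 2 treats exhaustiveness, and Section 3 the convergence rate. Section 4 examines the printed conditions, and Section 5 concludes. All proofs are in the Appendix.

## 2. Exhaustiveness of wOPG

The wOPG working matrix is

$$\mathbf M=\int_0^1E\left[\nabla f_\pi(\mathbf X)\{\nabla f_\pi(\mathbf X)\}^\top\right]d\pi,$$

which we take to be well defined and finite. If (2) has several minimizers, we choose one that depends on $\mathbf x$ only through $q(\mathbf x)$. In this section only, $\mathbf X$ has a density that is positive on an open convex set $\Omega$ and zero elsewhere.

**Theorem 2 (Theorem 2 of KS)** *If $L$ is Fisher consistent and $f_\pi$ is differentiable on $\Omega$ for every $\pi\in(0,1)$, then $\operatorname{span}(\mathbf M)=\mathcal S_{Y|\mathbf X}$.*

The condition on $\Omega$ serves only to identify a vanishing directional derivative with invariance in that direction. KS make this identification without comment, and our proof applies whenever it is valid.

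The condition cannot simply be dropped. Let $\mathbf X$ be uniform on $(-2,-1)\cup(1,2)$, with $q=1/4$ on one interval and $q=3/4$ on the other. The logistic loss then gives $\mathbf M=0$, although $\mathcal S_{Y|\mathbf X}=\mathbb R$.

Our proof streamlines the null-vector argument of Xia et al. (2002), Kong and Xia (2014), and KS. It computes $\ker\mathbf M$ directly, which gives both inclusions together and avoids a change of basis. The idea of recovering $q$ from the signs of the $f_\pi$ is due to Wang et al. (2008).

## 3. Convergence of wOPG via Gradient Learning

From now on, $L(\xi)=(1-\xi)_+$ is the hinge loss, and we fix $\delta\in(0,1/2)$ and $\pi\in(\delta,1-\delta)$.

### 3.1 The Gradient-based Estimator

Let $\mathbf X$ have law $\mathrm P$, density $\rho$ and support $\mathcal X$. Let $\mathcal H_K$ be the separable RKHS of a bounded measurable kernel $K$ on $\mathcal X$. Fix positive weights $\theta_0,\dots,\theta_p$. For $F=(f,\mathbf g)\in\mathcal H=\mathcal H_K^{p+1}$, write

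$$\|F\|^2=\theta_0\|f\|_{\mathcal H_K}^2+\sum_{\ell=1}^p\theta_\ell\|g_\ell\|_{\mathcal H_K}^2,\qquad |F(\mathbf x)|=|f(\mathbf x)|+\|\mathbf g(\mathbf x)\|_1.$$

The local linear prediction at $\mathbf x$ made from $\mathbf u$ is

$$F[\mathbf u,\mathbf x]=f(\mathbf u)+\mathbf g(\mathbf u)^\top(\mathbf x-\mathbf u).$$

Put $w_\pi(1)=1-\pi$, $w_\pi(-1)=\pi$ and $\omega_s(\mathbf t)=s^{-p}\exp\{-\|\mathbf t\|_2^2/(2s^2)\}$. The loss of $F$ on a pair $z=(\mathbf x,y)$, $z'=(\mathbf u,y')$ is

$$\Phi(F;z,z')=\omega_s(\mathbf x-\mathbf u)\,w_\pi(y)\,L(yF[\mathbf u,\mathbf x]).$$

For independent copies $Z_1,Z_2,\dots$ of $(\mathbf X,Y)$, define

$$\hat{\mathcal E}(F)=\frac1{n^2}\sum_{i,j=1}^n\Phi(F;Z_i,Z_j),\qquad \mathcal E(F)=E\,\Phi(F;Z_1,Z_2).$$

KS estimate $F_\pi=(f_\pi,\nabla f_\pi)$ by

$$\hat F=(\hat f,\hat{\mathbf g})=\operatorname*{argmin}_{F\in\mathcal H}\left\{\hat{\mathcal E}(F)+\frac\lambda2\|F\|^2\right\},\qquad s=n^{-\frac1{3(p+1+2\tau)}},\quad\lambda=s^{1+2\tau}, \tag{3}$$

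where $\tau$ is the exponent in (C2′) below. We measure the error by

$$\Delta_n=\int\left(|\hat f-f_\pi|+\|\hat{\mathbf g}-\nabla f_\pi\|_1\right)d\mathrm P.$$

### 3.2 Asymptotic Analysis

The conditions of KS, with their labels, are the following.

**(C1)** $\mathcal X$ is compact, and $P\{d(\mathbf X,\partial\mathcal X)<r\}\le c_\rho r$ for all $r>0$.

**(C2′)** On $\mathcal X$, we have $\rho\le c_\rho$ and $|\rho(\mathbf x)-\rho(\mathbf u)|\le c_\rho\|\mathbf x-\mathbf u\|_2^\tau$, where $0<\tau<1/2$.

**(C3)** $\nabla f_\pi$ exists and $F_\pi\in\mathcal H$.

**(C4)** $|F_\pi[\mathbf u,\mathbf x]-f_\pi(\mathbf x)|\le c_f\|\mathbf x-\mathbf u\|_2^2$ for $\mathbf x,\mathbf u\in\mathcal X$.

**(C5)** For some $\gamma,k>0$, the set

$$G=\bigcap_{\pi'\in(\delta,1-\delta)}\Big\{\mathbf x\in\mathcal X:\ \min\big[(1-\pi')q(\mathbf x),\ \pi'\{1-q(\mathbf x)\},\ |\pi'-q(\mathbf x)|\big]\ge\gamma\Big\}$$

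has positive probability, and

$$k\int_{G^c}|h|\,d\mathrm P\le\int_G|h|\,d\mathrm P\qquad\text{for all }h\in\mathcal H_K. \tag{4}$$

KS write $\mathcal S_\gamma^c$ for $G$ and $f-f_\pi$ for $h$. In the proof of their Lemma 8, they apply (4) to kernel-weighted local linear errors, which need not lie in $\mathcal H_K$. Let

$$d\mu=\omega_s(\mathbf x-\mathbf u)\,d\mathrm P(\mathbf x)\,d\mathrm P(\mathbf u).$$

The condition they actually use is then the following.

**(C5w)** Condition (C5) holds with (4) replaced by

$$k\int_{\mathbf x\notin G}\big|F[\mathbf u,\mathbf x]-f_\pi(\mathbf x)\big|\,d\mu\le\int_{\mathbf x\in G}\big|F[\mathbf u,\mathbf x]-f_\pi(\mathbf x)\big|\,d\mu\qquad\text{for all }F\in\mathcal H,\ s\in(0,1].$$

We can also work from the printed inequality (4) when the kernel satisfies the following condition.

**(C6)** $K(\mathbf x,\mathbf x)-2K(\mathbf x,\mathbf u)+K(\mathbf u,\mathbf u)\le c_K\|\mathbf x-\mathbf u\|_2^{2\tau}$ for $\mathbf x,\mathbf u\in\mathcal X$.

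**Theorem 3 (Theorem 4 of KS)** *Assume (C1), (C2′), (C3) and (C4). Assume also either (a) condition (C5w), or (b) conditions (C5) and (C6). Then there is a constant $C$ such that, for all $n$,*

$$E\Delta_n\le C\,n^{-\frac{\tau}{3(p+1+2\tau)}}.$$

*In particular, for every $\eta\in(0,1/2)$, with probability greater than $1-2\eta$,*

$$\max\left\{\int|\hat f-f_\pi|\,d\mathrm P,\ \int\|\hat{\mathbf g}-\nabla f_\pi\|_1\,d\mathrm P\right\}\le\frac C\eta\,n^{-\frac{\tau}{3(p+1+2\tau)}}.$$

Two remarks are in order. First, case (a) is the theorem under the hypotheses used in the original proof. Case (b) gives the printed statement for every Lipschitz kernel, since $2\tau<1$. This includes the Gaussian kernel that KS use in practice. The printed statement also follows whenever $\mathcal H_K$ is dense in $L^1(\mathrm P)$, because (4) then forces $\mathrm P(G)=1$, and (C5w) holds trivially.

Second, the dependence on $\eta$ is easily improved. Suppose that changing one of $n$ independent arguments changes a function by at most $b$. McDiarmid's (1989) inequality says that the function exceeds its mean by more than $b\{n\log(1/\eta)/2\}^{1/2}$ with probability at most $\eta$. By (6) below, this applies to $\Delta_n$ with $b=Cs^{-p}/(n\lambda)$, for which $b\sqrt n=C(s^p\lambda)^{1/2}\le Cs^\tau$. Thus $C/\eta$ can be replaced by $C\{1+\sqrt{\log(1/\eta)}\}$.

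## 4. Additional Issues

This section concerns the hypotheses of Theorem 3. It is not needed for the proof of that theorem.

### 4.1 The Printed Conditions with a General Kernel

Without (C5w) or (C6), the exponent drops by exactly one third.

**Proposition 4** *Let $s$ and $\lambda$ be as in (3).*

*(i) Conditions (C1), (C2′) and (C3)–(C5) imply $E\Delta_n\le Cs^{2\tau/3}$.*

*(ii) For every $\tau\in(0,1/2)$ and $\beta>2\tau/3$, there are a distribution and a continuous kernel that satisfy these conditions with $p=1$ and $\pi=1/2$, and for which $\liminf_nP(\Delta_n\le s^\beta)=0$.*

The rate in Theorem 3 is $s^\tau$. Taking $\beta<\tau$ in (ii) therefore refutes the printed statement for general kernels.

### 4.2 Scope of the Conditions

The conditions of KS are restrictive for the hinge loss. We have $f_\pi=\pm1$ almost everywhere on $G$, and a gradient vanishes at every density point of a level set. Hence $\nabla f_\pi=0$ almost everywhere on $G$. Applying (4) to each partial derivative then gives $\nabla f_\pi(\mathbf X)=0$ almost surely. Our proof of Theorem 3 makes no use of this degeneracy.

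## 5. Concluding Remarks

The rate for hinge-loss gradient learning follows from the strong convexity of the penalty and an elementary inequality for affine functions. The loss enters only through convexity, the Lipschitz property and inequality (9) below. In view of Section 4.2, it would be useful to find conditions under which the hinge-loss estimator provably recovers a nontrivial central subspace. We do not address that question here.

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 2

Fix $\mathbf v\ne0$, and let $\Pi$ be the orthogonal projection onto $\mathbf v^\perp$. For a differentiable function $h$ on $\Omega$, we have $\mathbf v^\top\nabla h(\mathbf X)=0$ a.s. if and only if $h(\mathbf X)$ is a.s. a function of $\Pi\mathbf X$. Indeed, by Fubini's theorem and continuity, each statement says that $h$ is constant on every chord of $\Omega$ parallel to $\mathbf v$. Here we use that an everywhere differentiable function on an interval, with derivative zero almost everywhere, is constant (Rudin, 1987, Theorem 7.21).

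Each $f_\pi$ is a function of $q$. Conversely, Fisher consistency gives $q(\mathbf x)=\int_0^1\mathbf 1\{f_\pi(\mathbf x)>0\}\,d\pi$. Since $\mathbf M$ is positive semidefinite,

$$\begin{aligned}
\mathbf M\mathbf v=0&\iff\int_0^1E\big[\{\mathbf v^\top\nabla f_\pi(\mathbf X)\}^2\big]d\pi=0\\
&\iff\text{for almost every }\pi,\ f_\pi\text{ is constant on all chords parallel to }\mathbf v\\
&\iff q(\mathbf X)\text{ is a.s. a function of }\Pi\mathbf X\\
&\iff\mathbf v^\perp\text{ is a DRS}\iff\mathbf v\perp\mathcal S_{Y|\mathbf X}.
\end{aligned}$$

Taking orthogonal complements proves the theorem. ■

### A.2 Proof of Theorem 3

Throughout, $s\le1$, and $C$ denotes positive constants that do not depend on $n$, $s$, $\lambda$ or the element of $\mathcal H$ under consideration. Since $K$ is bounded, the reproducing property gives $\sup_{\mathbf x}|F(\mathbf x)|\le C\|F\|$. Put

$$Q(F)=\mathcal E(F)+\frac\lambda2\|F\|^2.$$

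The first lemma shows that $\hat F$ nearly minimizes $Q$.

**Lemma 5** *If $\mathcal X$ is compact, then*

$$E\,Q(\hat F)\le\min_{\mathcal H}Q+\frac{C}{n\lambda s^{2p}}. \tag{5}$$

**Proof** The map $F\mapsto\Phi(F;z,z')$ is convex and $\Lambda$-Lipschitz, with $\Lambda=Cs^{-p}$. Subtracting $\Phi(0;z,z')$ changes neither $\hat F$ nor the claim, so assume that $\Phi(0;\cdot,\cdot)=0$. Let $F_\lambda$ minimize $Q$. Comparison with $F=0$ shows that $\hat F$ and $F_\lambda$ have norm at most $2\Lambda/\lambda$. Hence $|\Phi|\le2\Lambda^2/\lambda$ at both.

For $i\ne j$, replace $Z_i$ and $Z_j$ by fresh independent copies, obtaining $\hat{\mathcal E}'$ and $\hat F'$. At most $4n$ terms change, so $\hat{\mathcal E}-\hat{\mathcal E}'$ is $(8\Lambda/n)$-Lipschitz. Both penalized objectives are $\lambda$-strongly convex, and adding their optimality inequalities gives

$$\lambda\|\hat F'-\hat F\|^2\le(\hat{\mathcal E}-\hat{\mathcal E}')(\hat F')-(\hat{\mathcal E}-\hat{\mathcal E}')(\hat F),\qquad\text{whence}\qquad\|\hat F'-\hat F\|\le\frac{8\Lambda}{n\lambda}. \tag{6}$$

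Now $\hat F'$ has the law of $\hat F$ and is independent of $(Z_i,Z_j)$. With $\epsilon=\Lambda^2/(n\lambda)$, it follows that

$$E\,\mathcal E(\hat F)=E\,\Phi(\hat F';Z_i,Z_j)\le E\,\Phi(\hat F;Z_i,Z_j)+8\epsilon.$$

The diagonal terms of $\hat{\mathcal E}$ have total weight $1/n$. The bound on $|\Phi|$ therefore gives

$$E\,\mathcal E(\hat F)\le E\,\hat{\mathcal E}(\hat F)+12\epsilon,\qquad E\,\hat{\mathcal E}(F_\lambda)\le\mathcal E(F_\lambda)+4\epsilon.$$

Since $\hat F$ minimizes (3), we conclude that $E\,Q(\hat F)\le Q(F_\lambda)+16\epsilon$. ■

The second lemma bounds an element of $\mathcal H$ by its local linear predictions. For $D\in\mathcal H$ and measurable $W\subseteq\mathcal X$, let

$$A_W(D)=\int_{\mathbf x\in W}\big|D[\mathbf u,\mathbf x]\big|\,d\mu.$$

**Lemma 6** *Assume (C1) and (C2′). If $W=\mathcal X$, or if (C6) holds, then*

$$\int_W|D|\,d\mathrm P\le C\left\{s^\tau\|D\|+s^{-1-\tau}A_W(D)\right\}.$$

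**Proof** Let $\mathbf T$ be uniform on $[-1,1]^p$ and independent of $\mathbf X$. For $a\in\mathbb R$, $\mathbf b\in\mathbb R^p$ and $\sigma=|a|+\|\mathbf b\|_1$, we have

$$P\left(|a+\mathbf b^\top\mathbf T|<\varepsilon\sigma\right)\le3p\varepsilon\qquad(\varepsilon>0). \tag{7}$$

Indeed, if $\|\mathbf b\|_1\le\sigma/3$, the event is empty unless $\varepsilon>1/3$. Otherwise some $|b_\ell|$ exceeds $\sigma/(3p)$. Given the other coordinates, the event then confines $T_\ell$ to an interval of length at most $6p\varepsilon$.

Put $\mathbf U=\mathbf X-s\mathbf T$. The pair $(\mathbf X,\mathbf U)$ has density $\rho(\mathbf x)\kappa(\mathbf x-\mathbf u)$, where $\kappa\le C\omega_s$ is the uniform density on $[-s,s]^p$. Let $V=\{\mathbf X\in W,\ \mathbf U\in\mathcal X\}$. We claim that

$$E\big[\{|D(\mathbf X)|-|D(\mathbf U)|\}\mathbf 1_V\big]\le Cs^\tau\|D\|.$$

Under (C6), this bound holds pointwise, by the reproducing property. If $W=\mathcal X$, the symmetry of $\kappa$ turns the left side into

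$$\iint_{\mathcal X^2}\kappa(\mathbf x-\mathbf u)\,|D(\mathbf x)|\,\{\rho(\mathbf x)-\rho(\mathbf u)\}\,d\mathbf x\,d\mathbf u,$$

and (C2′) gives the claim. Since $P(\mathbf U\notin\mathcal X)\le Cs$ by (C1), we obtain

$$\int_W|D|\,d\mathrm P\le E\big[|D(\mathbf U)|\mathbf 1_V\big]+Cs^\tau\|D\|. \tag{8}$$

Split the last expectation according to the event

$$B=\left\{\mathbf U\in\mathcal X,\ \ \rho(\mathbf U)\,\big|D[\mathbf U,\mathbf X]\big|<s^{1+\tau}|D(\mathbf U)|\right\}.$$

By the definition of $B$ and the bound $\kappa\le C\omega_s$, the part on $V\setminus B$ is at most $Cs^{-1-\tau}A_W(D)$. The part on $B$ is at most $C\|D\|P(B)$.

To bound $P(B)$, note that $(\mathbf U,\mathbf T)$ has density $2^{-p}\rho(\mathbf u+s\mathbf t)$, which is at most $2^{-p}\{\rho(\mathbf u)+Cs^\tau\}$ for $\mathbf u\in\mathcal X$. The affine function $\mathbf t\mapsto D[\mathbf u,\mathbf u+s\mathbf t]$ has $\sigma\ge s|D(\mathbf u)|$. Applying (7) with $\varepsilon=s^\tau/\rho(\mathbf u)$ gives

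$$P(B)\le\int_{\mathcal X}\{\rho(\mathbf u)+Cs^\tau\}\min\left\{1,\frac{3p\,s^\tau}{\rho(\mathbf u)}\right\}d\mathbf u\le Cs^\tau,$$

where the minimum is read as $1$ if $\rho(\mathbf u)=0$. Substituting in (8) proves the lemma. ■

**Proof of Theorem 3** The convex function $\varphi_{\mathbf x}$ is piecewise linear, with slopes $-(1-\pi)q(\mathbf x)$, $\pi-q(\mathbf x)$ and $\pi\{1-q(\mathbf x)\}$. Their absolute values are at most $1$, and on $G$ they are at least $\gamma$. Since $f_\pi(\mathbf x)$ is a minimizer,

$$\gamma\mathbf 1_G(\mathbf x)\,|\xi-f_\pi(\mathbf x)|\le\varphi_{\mathbf x}(\xi)-\varphi_{\mathbf x}(f_\pi(\mathbf x))\le|\xi-f_\pi(\mathbf x)|. \tag{9}$$

The excess risk

$$\operatorname{Exr}(F)=\int\big\{\varphi_{\mathbf x}(F[\mathbf u,\mathbf x])-\varphi_{\mathbf x}(f_\pi(\mathbf x))\big\}\,d\mu$$

is nonnegative and differs from $\mathcal E(F)$ by a term that does not depend on $F$. By (9), (C4) and $\rho\le c_\rho$,

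$$\operatorname{Exr}(F_\pi)\le\int\big|F_\pi[\mathbf u,\mathbf x]-f_\pi(\mathbf x)\big|\,d\mu\le Cs^2\le C\lambda. \tag{10}$$

The choice (3) means that $n=s^{-3p}\lambda^{-3}$, so the last term of (5) equals $Cs^p\lambda^2$. Using $\min Q\le Q(F_\pi)$ in Lemma 5, we get

$$E\left\{\operatorname{Exr}(\hat F)+\frac\lambda2\|\hat F\|^2\right\}\le C\lambda.$$

Let $D=\hat F-F_\pi$. The last display, (9), (10) and the triangle inequality give

$$E\|D\|\le C,\qquad E\,A_G(D)\le C\lambda. \tag{11}$$

In case (a), applying (C5w) before the triangle inequality also gives $E\,A_{\mathcal X}(D)\le C\lambda$, and we take $W=\mathcal X$. In case (b), we take $W=G$ and apply (4) to each coordinate of $D$. In both cases, Lemma 6 yields

$$E\Delta_n\le C\,E\int_W|D|\,d\mathrm P\le C\left(s^\tau+s^{-1-\tau}\lambda\right)\le Cs^\tau.$$

The probability bound follows from Markov's inequality. ■

### A.3 Proof of Proposition 4

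**Part (i).** The bounds (11) used neither (C5w) nor (C6). Let $\nu$ be the restriction of $\mathrm P$ to $G$, and put $m(\mathbf u)=s^{-p}\nu(\mathbf u+[-s,s]^p)$. Cover $\mathcal X$ by at most $Cs^{-p}$ cubes of side $s$. A cube that meets $\{m<\varepsilon\}$ has $\nu$-mass less than $\varepsilon s^p$. Hence $\nu\{m<\varepsilon\}\le C\varepsilon$.

Suppose that $m(\mathbf u)\ge\varepsilon$. By (7) and $\rho\le c_\rho$, for a large enough $C$, the points $\mathbf x\in\mathbf u+[-s,s]^p$ with $|D[\mathbf u,\mathbf x]|<\varepsilon s|D(\mathbf u)|/C$ have $\nu$-mass at most $\varepsilon s^p/2$. The rest of that cube has $\nu$-mass at least $\varepsilon s^p/2$, so

$$\varepsilon^2s\,|D(\mathbf u)|\le C\int\omega_s(\mathbf x-\mathbf u)\,\big|D[\mathbf u,\mathbf x]\big|\,d\nu(\mathbf x).$$

Consequently,

$$\int_G|D|\,d\mathrm P\le C\{\varepsilon\|D\|+\varepsilon^{-2}s^{-1}A_G(D)\}.$$

Take $\varepsilon=s^{2\tau/3}$, and apply (11) and (4).

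**Part (ii).** In the example, $G$ consists of very short, widely spaced intervals. A local linear fit can tilt about such an interval at almost no cost in risk, and the kernel is chosen so that tilting lowers the penalty.

*The distribution.* Let $X$ be uniform on $[0,1]$, and take $\pi=1/2$, $\delta=0.1$ and $\theta_0=\theta_1=1$. Choose $N>2$ with $(2\tau/3)(1+4/N)\le\beta$, and put $t=s^{2\tau/(3N)}$. Then

$$\lambda=st^{3N},\qquad s^\beta\le t^{N+4},\qquad s\le t^6.$$

Let $c_j=2^{-j}$ for $j\ge1$. Choose increasing sample sizes $n_j$ whose corresponding values $s_j,t_j$ satisfy $t_j\le c_j^4$.

Divide $(c_j,2c_j]$ into $\lfloor c_jt_j/s_j\rfloor$ equal cells, each of length at least $s_j/t_j$. Write $z(u)$ for the midpoint of the cell containing $u$. Let $G_j$ be the union of the intervals of radius $d_j=s_jt_j^N$ about these midpoints. Its length satisfies

$$c_jt_j^{N+1}\le|G_j|\le2c_jt_j^{N+1}.$$

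Set $q=0.95$ on $\bigcup_jG_j$. On the rest of each cell, set $q=1$ to the left of the midpoint and $q=1/2$ to its right, and let $q(0)=1$. Then $f_\pi\equiv1$ minimizes (2), and $G=\bigcup_jG_j$ for $\gamma=0.005$. Conditions (C1), (C2′) and (C4) clearly hold.

*The kernel.* Define

$$\psi_j(u)=c_j\left\{1-\frac{|u-z(u)|}{d_j}\right\}\mathbf 1_{G_j}(u),\qquad\chi_j(u)=\{u-z(u)\}\psi_j(u),\qquad e=1-\sum_jc_j\chi_j,$$

and let

$$K(x,u)=e(x)e(u)+\sum_j\{\chi_j(x)\chi_j(u)+\psi_j(x)\psi_j(u)\}.$$

The series converge uniformly, so $K$ is continuous. No nontrivial square-summable combination of $e,\chi_j,\psi_j$ vanishes, as one sees first off $G$ and then on each $G_j$. These functions therefore form an orthonormal basis of $\mathcal H_K$. In particular, $1\in\mathcal H_K$ with $\langle1,\chi_j\rangle=c_j$, and (C3) holds.

A function $h\in\mathcal H_K$ equals $h_0=\langle h,e\rangle$ off $G$. On $G_j$, in the variable $w=\{u-z(u)\}/d_j\in[-1,1]$, it equals

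$$h_0+c_jd_j\{\langle h,\chi_j\rangle-c_jh_0\}\,w(1-|w|)+c_j\langle h,\psi_j\rangle(1-|w|).$$

All norms on the span of $1$, $w(1-|w|)$ and $1-|w|$ are equivalent. Hence, uniformly in $j$,

$$|h_0|+c_jd_j|\langle h,\chi_j\rangle|+c_j|\langle h,\psi_j\rangle|+\sup_{G_j}|h|\le\frac C{|G_j|}\int_{G_j}|h|. \tag{12}$$

The case $j=1$ proves (4), so (C5) holds. It also follows from (4) that $f_\pi\equiv1$ is the only risk minimizer in $\mathcal H_K$.

*The lower bound.* Take $n=n_j$, and drop the subscript from $s,t,c,d,\chi,\psi$. By Lemma 5 and Markov's inequality,

$$P\{Q(\hat F)>\min Q+\lambda c^2/8\}\le Cs\lambda/c^2\to0.$$

It thus suffices to show that, for large $j$, no $F=(f,g)$ satisfies both

$$Q(F)\le\min Q+\lambda c^2/8\qquad\text{and}\qquad\int_0^1(|f-1|+|g|)\le t^{N+4}. \tag{13}$$

Suppose that $F$ does. Comparison with $F_\pi$ gives $\operatorname{Exr}(F)\le C\lambda$. Let $r=st^{N-2}$, so that $4d<r\le s$. For $u\in G_j$, consider $x\in[u+r/2,u+r]$ if $f(u)\ge1$, and $x\in[u-r,u-r/2]$ otherwise. We have $q(x)=1/2$ in the first case and $q(x)=1$ in the second. In both cases,

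$$\varphi_x(F[u,x])-\varphi_x(1)\ge\tfrac14\big(|f(u)-1|-r|g(u)|\big)_+,\qquad\omega_s(x-u)\ge\frac1{2s}.$$

Integrating over these $x$ and $u$ gives

$$\int_{G_j}|f-1|\le\frac{Cs\lambda}r+rt^{N+4}\le Cd\,t^{N+2}.$$

Now apply (12) to $f-1$ and to $g$, and recall that $t\le c^4$. We obtain

$$\langle f,\chi\rangle=c+O(c^2),\qquad\langle g,\psi\rangle=O(c^2),\qquad\sup_{G_j}(|f-1|+|g|)=O(c^2).$$

Put $F'=F-(c/2)(\chi,\psi)$. Then $\|F'\|^2-\|F\|^2=-c^2/2+O(c^3)$, and

$$F'[u,x]-F[u,x]=-\tfrac c2\,\psi(u)\{x-z(u)\}.$$

This difference vanishes unless $u\in G_j$. For such $u$ and large $j$, both predictions are positive. We bound $\mathcal E(F')-\mathcal E(F)$ by considering three ranges of $x$.

1. If $x$ is in the cell of $u$ but not in $G$, the prediction rises where $q=1$ and falls where $q=1/2$. Neither change increases $\varphi_x$.
2. Points $x$ in the same interval of $G_j$ as $u$ contribute at most $c^2|G_j|d^2/s\le2c^2\lambda t$.
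3. Points $x$ outside the cell satisfy $|x-u|\ge s/(4t)$, so they contribute at most $c^2s^{-1}\exp\{-1/(32t^2)\}$. This is $o(\lambda c^2)$, because $s$ and $\lambda$ are fixed powers of $t$.

Hence $Q(F')\le Q(F)-\lambda c^2/4+o(\lambda c^2)$, which contradicts (13) for large $j$. ■
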